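# THE EXACT APPROXIMATION THRESHOLD FOR ONLINE BUNDLE PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller repeatedly offers a bundle of at most $k$ out of $n$ products at a posted price and sees only whether it sells. The best revenue of a bundle is the sum of a monotone submodular function and a monotone supermodular function of unknown curvature $\kappa$. The known guarantee is regret $\widetilde{\mathcal O}(kn^{1/4}T^{3/4})$ against a $1-e^{-(1-\kappa)}$ fraction of the optimal revenue. We determine the largest attainable fraction, an explicit function $\alpha^\star(\kappa)$ that exceeds $1-e^{-(1-\kappa)}$ for every $0<\kappa<1$.

**Upper bound.** Without knowing $\kappa$, and with no smoothness of demand, our algorithm has $\alpha^\star(\kappa)$-regret $\widetilde{\mathcal O}(\min\{(nk^3)^{1/5}T^{4/5},\,nk^7\})$. This is polylogarithmic in $T$, and it is $\widetilde{\mathcal O}(kn^{1/4}T^{3/4})$ at every horizon.

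**Lower bound.** Against any fixed larger fraction, every algorithm has linear regret up to horizons exponential in $k$, even when revenue is smooth and concave in the price.

## 1 INTRODUCTION

A store that features one bundle on its front page must learn both what to put in it and what to charge. Some products substitute for each other and others are complements. There are too many bundles to try them all, so the seller aims for a fraction of the best possible revenue. We ask how large this fraction can be, and how much it costs to learn to earn it.

We use the online model of *Optimal Pricing for Bundles: Using Submodularity in Offline and Online Settings*, cited below as [OPB]. Its main theorem analyzes a greedy seller, whose fraction $1-e^{-(1-\kappa)}$ comes from Bai & Bilmes (2018). A seller who exchanges products can guarantee more, and the limit has a closed description.

**Proposition 1.** *(Informal) The fraction $\alpha^\star(\kappa)$ defined in (1) can be earned with regret polynomial in $n$, $k$ and $\log T$. No larger fraction can be earned with regret $\mathrm{poly}(n,k)\,T^{1-c}$, for any $c>0$.*

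For a set function $f$, write $f(A\mid B)=f(A\cup B)-f(B)$. We identify a product with its singleton, and write $B+a$ and $B-a$ for insertion and deletion.

**Definition 1.** *Let $\kappa\in[0,1)$ and $\gamma=1-\kappa$. A function $h:2^{[n]}\to\mathbb R$ is* **$\kappa$-BP** *if $h=f+g$, where $f$ and $g$ are nondecreasing and vanish at $\emptyset$, $f$ is submodular, and $g$ is supermodular with curvature at most $\kappa$. The last condition means that $g(a)\ge\gamma\, g(a\mid[n]-a)$ for all $a$.*

The threshold $\alpha^\star(\kappa)$ is the solution $\rho\in(0,1)$ of

$$\frac{\rho}{1-\kappa}=\min\Big\{(e-1)(1-\rho),\ \ 1-\kappa\Big(\ln\frac1{1-\rho}-\rho\Big)\Big\}.\tag{1}$$

The two terms correspond to two different hard instances. The minimum switches from the first to the second near $\kappa=0.5$.

| $\kappa$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|---|
| $1-e^{-(1-\kappa)}$ [OPB] | 0.632 | 0.593 | 0.528 | 0.393 | 0.221 |
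| $\alpha^\star(\kappa)$ | 0.632 | 0.607 | 0.563 | 0.461 | 0.243 |

### 1.1 RELATED WORK

**Bundle Pricing** Theorem 1 of [OPB] gives $(1-e^{-\gamma})$-regret $\widetilde{\mathcal O}(kn^{1/4}T^{3/4})$. That paper also obtains the rate $T^{5/7}$ for concave revenue, and it proves no lower bound. Badanidiyuru et al. (2013) price bundles under limited supply by treating each bundle–price pair as an arm.

**Dynamic Pricing** Kleinberg & Leighton (2003) analyze price discretization for one product. Paes Leme et al. (2023) show that about $\eta^{-3}$ posted prices are necessary and sufficient to find an $\eta$-optimal price for general demand. We combine a standard price grid with multilevel Monte Carlo (Giles, 2008).

**Submodular Maximization** With no curvature bound on $f$, Bai & Bilmes (2018) prove the ratio $1-e^{-\gamma}$ for BP functions and rule out ratios above $\gamma$. Narang et al. (2022) reach $\min\{1-1/e,\gamma\}$ when $f$ and $g$ are observed separately. Our lower bound shows that a seller cannot reach that ratio when $0<\kappa<1$.

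We use the non-oblivious local search of Filmus & Ward (2014). The closest work in technique is Pedramfar & Aggarwal (2027), who find optimal ratios for weakly DR-submodular functions with feasible queries. Their potential already uses weights that grow exponentially and then stay constant, as ours does. Their class contains the $\kappa$-BP functions, but without a bound on total curvature its threshold is $1-e^{-\gamma}$. Sampling the candidates for a swap appears in Tukan et al. (2024). Our lower bound hides an optimal set, following Nemhauser & Wolsey (1978) and Harshaw et al. (2019).

**Submodular Bandits** Nikolaou & Terzi (2026) pay for exploration with the gap between $1-(1-1/k)^k$ and $1-1/e$. Quinn & Aggarwal (2026) turn such gaps into regret independent of $T$. Benadè et al. (2026) obtain polylogarithmic approximate regret from local search. We also use a surplus of order $1/k$, which we must establish above the new threshold. In those papers a play gives an exact or noisy observation of the objective. Here the structured objective is a maximum over prices, which a single offer does not reveal.

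### 1.2 CONTRIBUTIONS

- For exact evaluations of feasible bundles, we prove an exchange inequality that certifies the ratio $(1+\frac1{100k})\alpha^\star(\kappa)$. We also construct BP functions that match it as $k\to\infty$.
- For sale/no-sale feedback, we give an algorithm with polylogarithmic $\alpha^\star(\kappa)$-regret for all $\kappa$ simultaneously (Theorem 1). We prove that this ratio is optimal (Theorem 2).

## 2 OFFLINE SETTING

We first set prices and noise aside and suppose that a $\kappa$-BP function $h$ can be evaluated on sets of size at most $k\le n$. Put

$$\mathrm{OPT}=\max_{|S|\le k}h(S),\qquad v=\alpha^\star(\kappa)\,\mathrm{OPT},\qquad v^+=\Big(1+\frac1{100k}\Big)v.$$

**Claim 1.** *Equation (1) has a unique solution, and $\alpha^\star(0)=1-1/e$. For $0<\kappa<1$,*
$$1-e^{-\gamma}<\alpha^\star(\kappa)<\min\{1-1/e,\ \gamma\}.$$

*Proof.* The left side of (1) is increasing in $\rho$ and the right side is nonincreasing. For $\kappa=0$ they agree at $1-1/e$.

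Let $\kappa>0$. At $\rho=1-e^{-\gamma}$ the left side is below the first term, because $e^\gamma-1<(e-1)\gamma$. It is below the second term, because $(\gamma-\rho)/\gamma>\kappa(\gamma-\rho)$. It exceeds the first term at $\rho=1-1/e$, and the second term at $\rho=\gamma$. $\square$

**Weighted marginals** Let $B_x$ contain each element of $B$ independently with probability $x$. For a weight $w$ on $[0,1]$ and $a\notin B$, define

$$m_w(a\mid B)=\int_0^1w(x)\,\mathbb E\,h(a\mid B_x)\,dx,\qquad \lambda_w(a\mid B)=\int_0^1w(x)\big(g(a)+\mathbb E f(a\mid B_x)\big)dx.$$

Supermodularity gives $\lambda_w\le m_w$. The algorithm estimates $m_w$, while $\lambda_w$ appears only in the analysis. For $s$ in the current bundle $S$, write $m_w(s)=m_w(s\mid S-s)$.

**Weight schedule** A weight $u$ selects the product to remove, and a weight $w$ evaluates the swap. Since $\kappa$ is unknown, we use an ordered list $\mathcal W_\epsilon$ of pairs $(u,w)$:

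- $u(x)=w(x)=\min\{e^x,e^{i\epsilon}\}$ for $i=0,1,\dots,\lceil1/\epsilon\rceil$;
- then one last pair, $u(x)=e^x$ and $w(x)=e^x(1+\frac{x}{2k})$.

Every pair satisfies $1\le u\le e$ and $u\le w\le\frac32u\le5$. The weight $w$ is pointwise nondecreasing along the list.

**Lemma 1.** *(Exchange inequality) Let $\epsilon>0$ and $\mathrm{OPT}>0$, and let $O$ be an optimal set of size $k$. Some pair $(u,w)\in\mathcal W_\epsilon$ has the following property. If $|S|=k$ and $\Delta:=v^+-(1+3\epsilon)h(S)\ge0$, then $S\ne O$ and every $s\in S$ satisfies*

$$\sum_{o\in O\setminus S}\big(\lambda_w(o\mid S-s)-m_w(s)\big)\ \ge\ \Delta+\sum_{s'\in S\setminus O}\big(m_u(s')-m_u(s)\big).$$

Thus, while $\Delta>0$, the product with the smallest $m_u$ has a profitable replacement. The gain over the greedy analysis has two sources. First, the singleton values of $g$ on $O$ remain available in full, whatever $S$ contains. Second, $S$ keeps some value even when $O$ is present, and the curvature bound lets us recover part of it. The proof is in Appendix A.

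**Lemma 2.** *(Hard functions) Fix $\kappa\in[0,1)$ and $\alpha'>\alpha^\star(\kappa)$. There is $\zeta\in(0,1)$ such that the following holds for all large $k$ and all $n\ge2k$. There are a nondecreasing function $\varphi$ and, for each $k$-set $O$, a $\kappa$-BP function $h_O$ with:*

1. *$h_O(S)=\varphi(|S|)$ whenever $|S|\le k$ and $|S\cap O|\le\zeta k$;*
2. *$\varphi(k)\le\alpha' h_O(O)$;*
3. *$h_O(O)\ge k$, $\ h_O([n])\le(16+1/\gamma)n$, and $h_O>0$ on nonempty sets.*

*The functions $h_O$ differ only by a relabeling of the products.*

The construction is in Appendix B.

## 3 ONLINE SETTING

Buyers $t=1,\dots,T$, with $T\ge2$, have independent and identically distributed utilities $U_t:2^{[n]}\to[0,1]$. The seller offers a bundle $S_t$ with $|S_t|\le k$ at a price $p_t\in[0,1]$, and observes $\mathbf 1\{U_t(S_t)\ge p_t\}$. Define

$$rev(p,S)=p\,\mathbb P[U(S)\ge p],\qquad h(S)=\max_{p\in[0,1]}rev(p,S),$$

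$$R_T(\alpha)=\alpha T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Trev(p_t,S_t).$$

The maximum over prices exists because $rev(\cdot,S)$ is upper semicontinuous.

**Assumption 1.** *The function $h$ is $\kappa$-BP for some $\kappa\in[0,1)$.*

**Remark 1.** *This is the decomposition assumption of [OPB]. We do not need its Lipschitz, unique-maximizer or concavity conditions.*

The algorithm works at a revenue scale $V\in(0,1]$. At this scale let $\bar h=\min\{h,2V\}$, and let $\bar m_w$ be the weighted marginal of $\bar h$. Appendix C constructs two estimators.

**Lemma 3.** *Let $\eta\in(0,1]$ and $\beta\in(0,1)$. Each procedure below uses $\eta^{-3}V^{-1}\,\mathrm{polylog}(2/(\eta V\beta))$ buyers and fails with probability at most $\beta$.*

1. *$\mathrm{Price}(S,\eta)$ offers only $S$. It returns $\hat h\in[0,2V]$ and a price $\hat p$ such that $|\hat h-\bar h(S)|\le\eta V$ and $rev(\hat p,S)\ge\hat h-\eta V$.*
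2. *For $0\le w\le5$, $\mathrm{Marginal}(a,B,w,\eta)$ offers only subsets of $B+a$. It returns $\hat m_w(a\mid B)$ within $\eta V$ of $\bar m_w(a\mid B)$.*

---

**Algorithm 1** Local Search Dynamic Pricing

---

**Input:** $T,n,k$. The run ends when the $T$ buyers are exhausted.

**Initialization:** For a sufficiently large absolute constant $C$, set
$$\epsilon=\max\Big\{\tfrac1{4800k},\ \min\big\{\tfrac1{100},(nk^3/T)^{1/5}\big\}\Big\},\qquad\beta=(nT)^{-C},\qquad L=\lceil Ck\ln(1/\beta)\rceil.$$

**for** $V=1,\frac12,\frac14,\dots$ **do**

1. Let $S$ be any $k$-set, and let $\delta=\epsilon V/k$.
2. For each $(u,w)\in\mathcal W_\epsilon$ in order, run blocks of $L$ swap steps until a block has total credit less than $\epsilon V$.
3. Run $\mathrm{Price}(\cdot,\epsilon)$ on every singleton and on every bundle held as $S$ at this scale. Let $(\hat S,\hat p,\hat h)$ be the result with the largest $\hat h$.
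4. If $\hat h\ge V/3$, offer $(\hat S,\hat p)$ to all remaining buyers.

**Swap step** (each estimate is a fresh call to Marginal with $\eta=\epsilon/k$):

1. Draw $j$ uniformly from $[k]$. Put each product in $Z$ independently with probability $1/j$. If $Z\cap S$ or $Z\setminus S$ is empty, end the step with credit $0$.
2. Choose $s\in Z\cap S$ minimizing $\hat m_u(s\mid S-s)$. Then choose $a\in Z\setminus S$ maximizing $\hat m_w(a\mid S-s)$.
3. Using this estimate for $a$, set the credit to $\big(\hat m_w(a\mid S-s)-\hat m_w(s\mid S-s)-2\delta\big)_+$. If it is positive, set $S\leftarrow S-s+a$.

---

**Unknown Curvature:** The bundle is carried from one pair of weights to the next. Since the weights increase, a single potential bounds the total credit over the whole list.

**Sampling Swaps:** If $S$ misses $r$ optimal products, the useful sampling rate is about $1/r$. Drawing $j$ at random serves every $r$ while examining only $\widetilde{\mathcal O}(n/k)$ products per step on average.

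### 3.1 REGRET ANALYSIS

Throughout, $\widetilde{\mathcal O}$ hides absolute constants and powers of $\log(nT)$. It hides no dependence on $\kappa$ or on the instance.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*

$$R_T\big(\alpha^\star(\kappa)\big)\le\widetilde{\mathcal O}\Big(\min\big\{(nk^3)^{1/5}T^{4/5},\ nk^7\big\}\Big).$$

The geometric mean of the two terms, with weights $15/16$ and $1/16$, is $kn^{1/4}T^{3/4}$. So, up to logarithms, the bound of [OPB] holds at every horizon against the larger benchmark. Beyond $T=nk^8$, our bound grows only polylogarithmically.

We analyze a *corrected run*, which has unlimited buyers and replaces the output of any failed estimator call by an exact answer. During the first $T$ rounds it agrees with the real run until the first failure.

**Lemma 4.** *Consider a scale $V\ge v^+\ge 1/T$ in the corrected run.*

1. *It has $\mathcal O(\epsilon^{-1}\log(2k))$ blocks and uses $\widetilde{\mathcal O}(nk^3/(\epsilon^4V))$ buyers in expectation before step 4.*
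2. *Except with probability $\mathcal O(\beta\epsilon^{-1}\log(2k))$, some bundle priced in step 3 has $h\ge v^+-10\epsilon V$.*

Appendix D proves Lemma 4 and Theorem 1. The next result shows that the ratio cannot be raised.

**Theorem 2.** *Fix $\kappa\in[0,1)$ and $\alpha>\alpha^\star(\kappa)$. There are $c>0$ and an integer $A$ such that the following holds for all large $k$, $n=Ak$ and $T\le e^{ck}$. Every algorithm, even one with knowledge of $\kappa$ and unlimited computation, has*
$$R_T(\alpha)\ge cT$$
*on some instance satisfying Assumption 1. In this instance, the revenue of every nonempty bundle is $1$-Lipschitz and strictly concave in the price.*

The proof is in Appendix E.

## 4 CONCLUSION

Online bundle pricing has a sharp threshold at $\alpha^\star(\kappa)$. At that fraction, regret is polynomial in $n$ and $k$ and polylogarithmic in $T$. Above it, worst-case regret stays linear for exponentially many rounds. Two questions remain.

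**Dependence on Bundle Size:** We have not shown that the powers of $k$ in Theorem 1 are optimal, and we have not optimized the constants, which are large.

**Submodular Curvature:** As in [OPB], the curvature of $f$ is unrestricted here. We leave open the exact threshold when both curvatures are bounded.

## A PROOF OF LEMMA 1

All integrals are over $x\in[0,1]$. Write $\rho=\alpha^\star(\kappa)$ and $\sigma=\ln\frac1{1-\rho}\le1$. Since $\Delta\ge0$, we have $h(S)\le v^+<\frac23\mathrm{OPT}$. In particular $r:=|O\setminus S|\ge1$. Let $Q=O\cap S$ and $b=\sum_{o\in O}g(o)$.

### A.1 PROFILES

Define

$$\phi(x)=\mathbb E\,h(S_x),\qquad D(x)=\mathbb E f(O\mid S_x),\qquad\psi(x)=\phi(x)+D(x)=\mathbb E[f(O\cup S_x)+g(S_x)].$$

Their derivatives are $\phi'=\sum_{s\in S}\phi_s$, $D'=-\sum_{s\in S}I_s$ and $\psi'=\sum_{s\in S}\psi_s$, where

$$\phi_s=\mathbb E\,h(s\mid S_x-s),\qquad I_s=\mathbb E[f(O\mid S_x-s)-f(O\mid S_x+s)],$$

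$$\psi_s=\mathbb E\big[f(s\mid O\cup(S_x-s))+g(s\mid S_x-s)\big].$$

All three are nonnegative, and $\phi_s=I_s+\psi_s$. Thus $D$ is nonnegative and nonincreasing, with $D(0)=f(O)$.

Build $O$ starting from its element with the largest $g(o)$, which is at least $b/k$. Each later element $o$ adds at most $g(o)/\gamma$ to $g$. Hence

$$g(O)\le\frac b\gamma\Big(1-\frac\kappa k\Big).\tag{2}$$

Since $f(O\mid S)\ge f(O)-h(S)$, it follows that

$$b+D(x)\ge\gamma\big(g(O)+f(O\mid S)\big)\ge\gamma\,\mathrm{OPT}/3.\tag{3}$$

The $f$-term of $\psi_s$ is nonnegative and nonincreasing in $x$. Its $g$-term lies in $[g(s),g(s)/\gamma]$. Therefore $\psi'(x)\ge\gamma\psi'(x')$ whenever $x\le x'$.

Now let $\omega$ be continuous and nondecreasing, with $\omega(x_0)=1$ for some $x_0\in[0,1]$. Then

$$1-\int\omega\ \ge\ \kappa\int(1-\omega)_+\quad\Longrightarrow\quad\int(1-\omega)\psi'\ge0.\tag{4}$$

To see this, let $P=\max_{x\ge x_0}\psi'(x)$, so that $\psi'\ge\gamma P$ on $[0,x_0]$. The last integral is at least

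$$P\Big(\gamma\int(1-\omega)_+-\int(\omega-1)_+\Big)=P\Big(1-\int\omega-\kappa\int(1-\omega)_+\Big).$$

### A.2 SUMMING THE SWAPS

Every pair in $\mathcal W_\epsilon$ has $w=u\cdot(1+\theta x/k)$ with $\theta\in\{0,\frac12\}$. Fix $s\in S$ and put

$$X(x)=\sum_{o\in O\setminus S}\mathbb Ef(o\mid S_x-s)+\sum_{o\in Q}\mathbb Ef(o\mid S_x-o).$$

We bound $X$ in two ways. First, for $o\in Q-s$,

$$\mathbb Ef(o\mid S_x-o)\ge(1-x)\,\mathbb Ef(o\mid S_x-o-s)=\mathbb Ef(o\mid S_x-s).$$

If $o=s$, the two outer terms are identical. Submodularity therefore gives
$$X\ge\mathbb Ef(O\mid S_x-s)=D+xI_s.$$

Second, for $o\in Q$ we have $\mathbb Ef(o\mid S_x-o)=I_o$ and $\mathbb Ef(o\mid S_x)=(1-x)I_o$. Hence
$$X\ge\sum_{o\in O}\mathbb Ef(o\mid S_x)+x\sum_{o\in Q}I_o\ge D+x\sum_{o\in Q}I_o.$$

Average these two bounds with weights $r/k$ and $|Q|/k$. Since $|Q|\ge1$ whenever the sum over $Q$ is nonempty,
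$$X-D\ge\frac xk\Big(rI_s+\sum_{o\in Q}I_o\Big)\ge0.$$
Also $r\psi_s+\sum_{o\in Q}\psi_o\le k\psi'$, because the left side has $k$ terms, each at most $\psi'$. Using $\phi_s=I_s+\psi_s$, we obtain

$$r\,m_w(s)+\sum_{o\in Q}m_w(o)\le r\,m_u(s)+\sum_{o\in Q}m_u(o)+\theta\int u\,(X-D+x\psi').\tag{5}$$

Supermodularity of $g$ gives

$$\sum_{o\in O\setminus S}\lambda_w(o\mid S-s)+\sum_{o\in Q}m_w(o)\ge\int w\,(b+X).\tag{6}$$

Subtract (5) from (6), and use $\theta u\le w$, $X\ge D$ and $\sum_{s'\in S}m_u(s')=\int u\phi'$. This yields the inequality of Lemma 1 with $\Delta$ replaced by

$$\Lambda:=\int w\,(b+D)-\int u\phi'-\theta\int xu\psi'.$$

Because $\Delta\ge0$, it remains to find a pair, independent of $S$, for which $(1-\rho)\Lambda\ge\Delta$.

### A.3 CHOOSING THE WEIGHT

For $\tau\in[\sigma,1]$, let $\mu(x)=(1-\rho)\min\{e^x,e^\tau\}$. Then $\mu(\sigma)=1$ and $\int(1-\mu)_+=\sigma-\rho$. As $\tau$ runs over $[\sigma,1]$, the integral $\int\mu$ increases continuously from $1-(\sigma-\rho)$ to $(e-1)(1-\rho)$.

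By (1), we can choose $\tau$ so that $\int\mu=\rho/\gamma$. Again by (1), this $\mu$ satisfies the hypothesis of (4).

Use $h(S)=\int\phi'$ and $\phi'=\psi'-D'$, and integrate $(1-\mu)D'$ by parts:

$$\int\mu\,(b+D-\phi')+h(S)=\rho f(O)+\frac\rho\gamma b+\Big[\int(\mu-\mu')D+(\mu(1)-1)D(1)\Big]+\int(1-\mu)\psi'.$$

Since $\mu'\le\mu$ and $D\ge D(1)$, the bracket is at least
$$D(1)\Big(\int\mu+\mu(0)-1\Big)=\frac{\rho\kappa}\gamma D(1).$$
By (2), $\rho f(O)+\rho b/\gamma\ge v+\rho\kappa b/(\gamma k)$. Combining these bounds with (3) gives

$$\int\mu\,(b+D-\phi')\ \ge\ v-h(S)+\frac{\kappa v}{3k}+\int(1-\mu)\psi'.\tag{7}$$

**Case $\kappa\ge0.1$.** Take the pair with $i=\lceil\tau/\epsilon\rceil$. Then $\theta=0$ and $\mu\le(1-\rho)u\le\mu+3\epsilon$. By (7) and (4),

$$(1-\rho)\Lambda\ge\int\mu\,(b+D-\phi')-3\epsilon h(S)\ge v+\frac v{30k}-(1+3\epsilon)h(S)\ge\Delta.$$

**Case $\kappa<0.1$.** Claim 1 gives $\rho>0.59$. The first term of (1) is then below $0.71$, while the second exceeds $0.9$. So $\tau=1$ and
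$$1-\rho=\frac1{1+(e-1)\gamma}\in[1/e,\ 0.393].$$

Take the last pair, for which $\theta=\frac12$ and $(1-\rho)u=\mu$. The function $\omega=\mu\cdot(1+x/2)$ has
$$\int\omega=(1-\rho)(e-\tfrac12)<0.9<1-\kappa,$$
so it satisfies the hypothesis of (4). By (7), (3) and $\int x\mu=1-\rho$,

$$(1-\rho)\Lambda\ge v-h(S)+\int(1-\omega)\psi'+\frac1{2k}\int x\mu\,(b+D)\ge v-h(S)+\frac{(1-\rho)\gamma\,\mathrm{OPT}}{6k}.$$

The last term exceeds $\mathrm{OPT}/(20k)$, so $(1-\rho)\Lambda\ge\Delta$. $\square$

## B PROOF OF LEMMA 2

Keep $\rho$ and $\sigma$ from Appendix A. Let $k\ge2$, $q=k/(k-1)$ and $m=\lfloor\zeta k\rfloor$. For an integer $0\le K\le k$, put $d_t=q^{(K+m-t)_+}-1$ for $t\ge0$. Describe a set $S$ by $i=|S\setminus O|$ and $j=|S\cap O|$, and define

$$F(i,j)=\min\{i,K\}+\sum_{0\le t<i+\min\{j,m\}}d_t+(j-m)_+\,d_{i+m},\qquad G(j)=j+\frac\kappa\gamma(j-m)_+.$$

Using $1-1/q=1/k$, the increments of $F$ are

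$$F(i,j+1)-F(i,j)=d_{i+\min\{j,m\}},$$

$$F(i+1,j)-F(i,j)=\begin{cases}\mathbf 1\{i<K\}+d_{i+j},&j\le m,\\[2pt] \mathbf 1\{i<K\}\,q^{K-i}\big(1-\frac{j-m}k\big),&j\ge m.\end{cases}$$

They are nonnegative, nonincreasing in both $i$ and $j$, and at most $q^{2k}\le16$. So $F$ defines a nondecreasing submodular function that vanishes at $\emptyset$.

We set $h_O=f+g$ according to which term attains the minimum in (1), breaking ties arbitrarily.

- **First term.** Let $(\chi,z)=(1,1)$, $K=k$, $f=F$ and $g=G(j)$.
- **Second term.** Let $(\chi,z)=(\kappa,\sigma)$, $K=\lfloor\sigma k\rfloor$, $f=\kappa F$ and $g=G(j)+\gamma i+\kappa(i-K)_+$.

In both cases $g$ is a sum of nondecreasing convex functions of $i$ and of $j$, so it is supermodular. Its marginals on $O$ lie in $\{1,1/\gamma\}$. Outside $O$ they are $0$ in the first case and lie in $\{\gamma,1\}$ in the second. Hence $h_O$ is $\kappa$-BP.

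When $|S|\le k$ and $j\le m$, substitution gives

$$h_O(S)=\varphi(|S|),\qquad\text{where }\ \varphi(\ell)=\ell+\chi\sum_{t<\ell}d_t.$$

This proves property 1. Property 3 follows, once $m\ge1$, from $G(k)\ge k$, the bounds on the marginals, and $\varphi(1)\ge1$.

For property 2, note that $\sum_{t\ge0}d_t=k(q^{K+m}-1)-(K+m)$. Also $F(0,k)\ge kd_m$ and $G(k)\ge(k-m)/\gamma$. Therefore

$$\limsup_{k\to\infty}\frac{\varphi(k)}{h_O(O)}\le\frac{1+\chi(e^{z+\zeta}-1-z-\zeta)}{\chi(e^z-1)+(1-\zeta)/\gamma}.$$

At $\zeta=0$, consider the numerator minus $\rho$ times the denominator. In the first case it equals $(e-1)(1-\rho)-\rho/\gamma$. In the second it equals $1-\kappa(\sigma-\rho)-\rho/\gamma$, because $(1-\rho)(e^\sigma-1)=\rho$. By (1) it vanishes in each case.

The bound thus tends to $\rho<\alpha'$ as $\zeta\to0$, and a small enough $\zeta$ gives property 2. $\square$

## C PROOF OF LEMMA 3

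**Price.** Let $\mathcal P=\{(1+\eta/8)^{-i}:i=0,1,\dots\}\cap[\eta V/8,1]$. Offer $S$ at each price in $\mathcal P$ to
$$N=\lceil18\ln(2|\mathcal P|/\beta)/(\eta^2V)\rceil$$
buyers. Truncate each empirical revenue at $2V$, and return the largest truncated value together with its price. Since $|\mathcal P|=\mathcal O(\eta^{-1}\log(8/(\eta V)))$, the cost is as stated.

If an optimal price is below $\eta V/4$, then $h(S)\le\eta V/4$. Otherwise, round it down to $\mathcal P$. The sale probability does not decrease, so revenue falls by a factor of at most $1+\eta/8$. In either case the best truncated revenue on $\mathcal P$ lies in $[\bar h(S)-\eta V/4,\ \bar h(S)]$.

Fix a price with expected revenue $y$. The reward lies in $[0,1]$, so its variance is at most $y$.

- If $y\le2V$, Bernstein's inequality bounds the probability of an error above $\eta V/2$ by $2e^{-N\eta^2V/18}$.
- If $y>2V$, such an error after truncation requires an empirical mean below $(1-\eta/4)y$. By the Chernoff bound this has probability at most $e^{-N\eta^2V/16}$.

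A union bound over $\mathcal P$ proves part 1.

**Marginal.** Let $J=\lceil\log_2(11/\eta)\rceil$. Draw $x$ uniformly from $[0,1]$, and then draw $B_x$. Define

$$Y_j=w(x)\big(\hat h_j(B_x+a)-\hat h_j(B_x)\big),\qquad Y_{-1}=0,$$

where each $\hat h_j$ is a fresh call to $\mathrm{Price}(\cdot,2^{-j})$. For each $j=0,\dots,J$, average

$$N_j=\big\lceil1800(J+1)^2\,4^{J-j}\ln(4(J+1)/\beta)\big\rceil$$

independent copies of $Y_j-Y_{j-1}$. Within one copy, both terms use the same $(x,B_x)$. Return the sum of the $J+1$ averages. Give every call to Price the failure probability $\beta/(8\sum_jN_j)$.

For the analysis, replace the output of each failed call by the exact value of $\bar h$. This changes the result with probability at most $\beta/2$. After the replacement, the copies are still independent and $|Y_j-Y_{j-1}|\le30\cdot2^{-j}V$. Their means telescope to $\mathbb EY_J$, which is within $10\cdot2^{-J}V$ of $\bar m_w(a\mid B)$.

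By Hoeffding's inequality, with probability at least $1-\beta/2$ every average is within $2^{-J}V/(J+1)$ of its mean. The total error is then at most $11\cdot2^{-J}V\le\eta V$. Up to logarithms, the cost is $\sum_j4^{J-j}8^j/V=\mathcal O(\eta^{-3}V^{-1})$. $\square$

## D PROOFS OF LEMMA 4 AND THEOREM 1

### D.1 COST OF ONE SCALE

Let $H_k=\sum_{j\le k}1/j$, and define the potential

$$\Phi_w(S)=\int_0^1\frac{w(x)}x\,\mathbb E\,\bar h(S_x)\,dx.$$

Since $\mathbb E\,\bar h(S_x)\le2V(1-(1-x)^k)$, we have $0\le\Phi_w(S)\le10VH_k$. Moreover $\Phi_w(B+a)-\Phi_w(B)=\bar m_w(a\mid B)$.

Each swap therefore raises the potential by at least its credit. Moving to the next pair of weights does not lower it. So the total credit is at most $10VH_k$, and there are at most $10H_k/\epsilon+|\mathcal W_\epsilon|$ blocks.

The number of steps is thus $\widetilde{\mathcal O}(k/\epsilon)$. A step calls Marginal at most $|Z|+1$ times, and $\mathbb E|Z|=nH_k/k\ge1$ given the past. This gives $\widetilde{\mathcal O}(n/\epsilon)$ calls in expectation, each using $\widetilde{\mathcal O}(k^3/(\epsilon^3V))$ buyers. Step 3 makes $\widetilde{\mathcal O}(n/\epsilon)$ calls to Price, each using $\widetilde{\mathcal O}(1/(\epsilon^3V))$ buyers. This proves part 1 of Lemma 4.

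### D.2 PROGRESS OF ONE STEP

Call a bundle *good* if $h\ge v^+-10\epsilon V$. We may assume that no singleton is good. Consider a step that uses the pair from Lemma 1 and starts from a bundle $S$ that is not good. Then $h(S)\le V$, every singleton has value at most $V$, and $\Delta\ge7\epsilon V$.

On subsets of $S$ we have $\bar h=h$. For $R\subseteq S$ and $o\notin S$, the quantity $h(R)+g(o)+f(o\mid R)$ is at most $h(R+o)$. It is also at most $h(R)+h(o)\le2V$. Hence $\bar m_w(o\mid S-s)\ge\lambda_w(o\mid S-s)$.

Put $\Gamma(s,o)=\lambda_w(o\mid S-s)-m_w(s)$. For the chosen $s$ and any $o\in Z\cap(O\setminus S)$,

$$\text{credit}\ge\Gamma(s,o)-4\delta.\tag{8}$$

Let $M=(50/k+80\epsilon)V$. We claim that, given the past,

$$\mathbb E\min\{\text{credit},M\}\ge\frac{\epsilon V}{3k}.\tag{9}$$

**Case 1: $\lambda_w(o\mid S-s_0)>M$ for some $s_0\in S$ and $o\in O\setminus S$.** The function $y(x)=g(o)+\mathbb Ef(o\mid(S-s_0)_x)$ is nonnegative and nonincreasing. By Chebyshev's integral inequality and $1\le w\le5$, every $s\in S$ satisfies

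$$\lambda_w(o\mid S-s)\ge\lambda_w(o\mid S)\ge\int(1-x)\,y\ge\frac12\int y\ge\frac M{10}.$$

With probability $1/k$ we draw $j=1$, so that $Z=[n]$. Since $\sum_{s\in S}m_u(s)\le e\,h(S)\le eV$, the chosen $s$ then has $m_u(s)\le eV/k+2\delta$. Thus $m_w(s)\le5V/k+3\delta$. By (8), the credit is at least $8\epsilon V-7\delta\ge\epsilon V$, which proves (9).

**Case 2: all these values are at most $M$.** Then (8) also holds with $\min\{\text{credit},M\}$ on the left.

Let $r=|O\setminus S|$. Consider the event that $j\le r$ and that $Z$ meets both $S\setminus O$ and $O\setminus S$. Its probability is at least $\frac rk(1-1/e)^2\ge\frac r{3k}$.

Condition on this event and on $j$. Choose $s'$ uniformly from $Z\cap(S\setminus O)$, and $o$ uniformly from $Z\cap(O\setminus S)$. By symmetry, $s'$ is uniform on $S\setminus O$ and $o$ is uniform on $O\setminus S$.

The chosen $s$ depends only on $Z\cap S$ and the estimates for those products. It is therefore independent of $o$. It also satisfies $m_u(s)\le m_u(s')+2\delta$. Lemma 1 now gives

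$$\mathbb E\,\Gamma(s,o)-4\delta\ge\frac\Delta r+\mathbb E[m_u(s')-m_u(s)]-4\delta\ge\frac{7\epsilon V}r-6\delta\ge\frac{\epsilon V}r.$$

Credits are nonnegative outside the event, so (9) follows.

**From steps to blocks.** Since $\epsilon\ge1/(4800k)$, we have $\epsilon V\le M\le C_0\epsilon V$ for an absolute constant $C_0$. In a block that uses the pair from Lemma 1, let $Y_t=\min\{\text{credit}_t,M\}/M$. If a good bundle was held before step $t$, set $Y_t=1$ instead.

On $[0,1]$ we have $e^{-y}\le1-y/2$. So (9) gives $\mathbb E[e^{-Y_t}\mid\text{past}]\le e^{-1/(6C_0k)}$, and for large $C$,

$$\mathbb P\Big[\sum_{t=1}^LY_t<1\Big]\le e^{1-L/(6C_0k)}\le\beta.$$

If the algorithm leaves this pair without having held a good bundle, its last block has $\sum_tY_t<1$. A union bound over the blocks proves part 2 of Lemma 4. $\square$

### D.3 PROOF OF THEOREM 1

Two cases are immediate. If $v<1/T$, the regret is at most $1$. If $(nk^3/T)^{1/5}>1/100$, then $T$ is at most a constant times each of the two claimed terms. Assume that neither case holds.

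There are at most $1+\log_2T$ scales with $V\ge v^+$. In the corrected run, their numbers of blocks and estimator calls are bounded by a polynomial in $n$, $\log T$ and $C$. So for large $C$, with probability at least $1-1/T$, no call fails at these scales and part 2 of Lemma 4 holds at each one reached. The complementary event adds at most $1$ to the regret. We work on the main event.

**Commitment.** At every such scale, $\hat h\ge v^+-11\epsilon V$. At the smallest of them $v^+>V/2$, so $\hat h\ge0.39V$. The algorithm therefore commits at some scale $V\ge v^+$, unless it runs out of buyers first.

The committed revenue $y=rev(\hat p,\hat S)$ satisfies $y\ge V/3-\epsilon V\ge V/4$ and $y\ge v^+-12\epsilon V$. Hence

$$(1+48\epsilon)\,y\ge v^+.\tag{10}$$

**Exploration.** Each round costs at most $v$ in regret. By Lemma 4, the expected cost of exploration is at most

$$v\sum_{V\ge v^+}\widetilde{\mathcal O}\Big(\frac{nk^3}{\epsilon^4V}\Big)=\widetilde{\mathcal O}(nk^3/\epsilon^4).$$

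**Exploitation.** If $\epsilon=1/(4800k)$, then (10) gives $y\ge v$, and the remaining rounds add no regret. Otherwise $\epsilon=(nk^3/T)^{1/5}$, and they add at most $48\epsilon T=48nk^3/\epsilon^4$.

The total regret is $\widetilde{\mathcal O}(nk^3/\epsilon^4)$. Substituting $\epsilon=\max\{1/(4800k),(nk^3/T)^{1/5}\}$ proves the theorem. $\square$

## E PROOF OF THEOREM 2

Choose $\alpha'\in(\alpha^\star(\kappa),\alpha)$ and take $\zeta$ from Lemma 2. Let $A=\lceil2/\zeta\rceil$ and $n=Ak$.

Divide $h_O$ and $\varphi$ by $4h_O([n])$, which does not depend on $O$. After this rescaling,
$$h_O\le\frac14,\qquad h_O(O)\ge c_1:=\frac1{4A(16+1/\gamma)}.$$

Each buyer draws independent uniform variables $\xi,\xi'\in[0,1]$ and has utility $U(S)=\xi\,\mathbf 1\{\xi'\le4h_O(S)\}$. Then

$$rev(p,S)=4p(1-p)\,h_O(S).$$

For nonempty $S$, this is $1$-Lipschitz and strictly concave in $p$. Its maximum over $p$ is $h_O(S)$, so Assumption 1 holds.

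Choose $O$ uniformly among the $k$-sets. Compare the real run with a reference run that uses the same buyer variables and the same internal randomness, but has $\varphi(|S|)$ in place of $h_O(S)$. The offers in the reference run are independent of $O$.

For any fixed $S$ with $|S|\le k$, we have $\mathbb E|S\cap O|\le\zeta k/2$. Hoeffding's inequality for sampling without replacement gives

$$\mathbb P\big[|S\cap O|>\zeta k\big]\le e^{-\zeta^2k/2}.$$

So with probability at least $1-Te^{-\zeta^2k/2}$, every reference offer has $|S_t\cap O|\le\zeta k$. On that event the two runs coincide, by induction on $t$, and every offer has expected revenue at most $\varphi(k)\le\alpha'h_O(O)$. Since $\mathrm{OPT}\ge h_O(O)$,

$$\mathbb E_O\,R_T(\alpha)\ge T\Big((\alpha-\alpha')c_1-Te^{-\zeta^2k/2}\Big).$$

Take $c=\min\{\zeta^2/4,\ (\alpha-\alpha')c_1/2\}$. For large $k$ and $T\le e^{ck}$, the right side is at least $cT$. Some choice of $O$ attains at least the average. $\square$
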